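# A RESIDUAL PROOF OF CONSTRAINT RECOVERY UNDER UNKNOWN AND SINGULAR NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GenEVD algorithm learns linear relations from noisy data by alternating a generalized eigenvalue step with a least-squares update of the noise covariance. Its main guarantee is local geometric convergence to the statistical error level. The existing proof uses six deterministic lemmas and a seven-step analysis of the iteration. We give a proof with two short lemmas and one induction. It tracks the residual of the selected subspace under the signal covariance. The eigenvalue equation bounds this residual directly, and the residual controls the next covariance update. We recover the full theorem, with its constants, on a larger basin and with no worse dependence on conditioning. Recovery of the number of relations follows in a few more lines.

## 1 INTRODUCTION

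Balance laws confine the variables of a physical system to a subspace, while sensor errors move the measurements off it. Given samples of $y=x+\epsilon$ with $Ax=0$, the task is to learn the row space of $A$ together with the possibly singular noise covariance $\Sigma_\epsilon$. Narasimhan & Shah (2008) proposed an alternating method for invertible $\Sigma_\epsilon$. Gupta et al. (2026) use a generalized eigenvalue step to allow singular diagonal noise, and evaluate it by simulation. Anonymous (2026), henceforth *the source*, proves a finite-sample guarantee for a related algorithm, GenEVD. That result, its Theorem 8, is our subject, and we know of no other proof of it. Its proof meets three challenges.

**Challenge 1: Selection.** GenEVD keeps the generalized eigenvalues nearest to one. The source separates two spectral clusters and shows that two different orderings select the same cluster (its Lemma 20).

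**Challenge 2: Geometry.** Generalized eigenvectors are orthogonal only in a weighted inner product. The source estimates an eigengap in scaled coordinates, applies the theorem of Davis & Kahan (1970), and transports the angles back (its Lemmas 13, 14, 21 and 22). Shklyar (2018) gives related perturbation bounds for total least squares with a known singular covariance.

**Challenge 3: A Moving Design.** The least-squares problem changes with every iterate. The source aligns bases by a Procrustes rotation and bounds the perturbed pseudoinverse (its Lemma 23).

Table 1: The two proofs. Symbols are defined in Section 2, and $1\le\chi\le\kappa$. Both proofs use the standard tools of Appendix A.

| | Source | This paper |
|---|---|---|
| Identifies a separated eigenvalue cluster | yes | no |
| Uses Davis–Kahan and transports angles | yes | no |
| Aligns bases and bounds a pseudoinverse | yes | no |
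| Basin radius | $\rho_{\rm src}$ | at least $27\kappa\rho_{\rm src}$ |
| Conditioning factor in the subspace bound | $\kappa^{3/2}$ | $\chi$ |

### 1.1 One Residual Handles All Three Challenges

Let $Q$ project onto the selected subspace, and let $\Sigma_x$ be the signal covariance. We track $R=\|\Sigma_xQ\|$. Any eigenvectors with eigenvalues near one give a small $R$, so we never need to determine which ones were selected. In turn, $R$ bounds both the subspace error and the amount of signal that enters the covariance update.

Residual bounds go back at least to Davis & Kahan (1970). The closest precedent for our use of them is Yu et al. (2015), who bound the population residual of ordinary sample eigenvectors through Weyl's inequality. From the source we retain the symmetric reduction of the pencil, the basin induction, and the observation that signal enters the update only at second order. That second-order effect also drives Newton methods for inverse eigenvalue problems (Friedland et al., 1987) and structured low-rank approximation (Schost & Spaenlehauer, 2016).

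### 1.2 Contributions and Guarantees

1. **A shorter proof.** Theorem 1 contains the source's Theorem 8 and uses none of its lemmas.
2. **A larger basin.** Unlike the source's radius, ours does not tend to zero when the signal is amplified.
3. **Order recovery.** Theorem 2 derives the source's Theorem 6 from the same estimates.

The guarantee remains local. The source's minimax lower bound is an independent result, which we do not revisit.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $^+$ for the Moore–Penrose pseudoinverse.

## 2 PROBLEM FORMULATION

**Observation model.** The data are $n$ i.i.d. copies $y^{(t)}$ of $y=x+\epsilon\in\mathbb R^d$, with $x$ and $\epsilon$ centered and uncorrelated. Thus $\Sigma_y=\Sigma_x+\Sigma_\epsilon$. The matrix $A\in\mathbb R^{m\times d}$, with $1\le m<d$, has orthonormal rows spanning $\mathcal C=\operatorname{Null}(\Sigma_x)$. Put
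$$P=A^\top A,\qquad S=\frac1n\sum_t y^{(t)}y^{(t)\top},\qquad \Delta=\|S-\Sigma_y\|.$$

**Assumption 1 (Tails).** For all $u$, $\|\langle y,u\rangle\|_{\psi_2}\le K(u^\top\Sigma_yu)^{1/2}$.

**Assumption 2 (Nondegeneracy).** $\ell:=\lambda_{\min}(\Sigma_y)>0$.

**Assumption 3 (Identifiability).** The matrix $\Sigma_\epsilon$ is supported on a known set $\mathcal S$ of $q$ unordered index pairs. Let $\operatorname{mat}(\theta)$ be the symmetric matrix with entries $\theta\in\mathbb R^q$ on $\mathcal S$ and zeros elsewhere. Let $\Phi_B(\theta)=B\operatorname{mat}(\theta)B^\top$. The map $\Phi_A$ is injective.

These are the source's hypotheses. Injectivity forces $q\le m(m+1)/2$. Let $\gamma$ be the smallest positive eigenvalue of $\Sigma_x$, which the source calls $\sigma_{\mathcal C}^2$. Define
$$\kappa_\Phi^{-1}=\min_{\|\theta\|=1}\|\Phi_A(\theta)\|_F,\qquad \alpha=\sqrt m\,\kappa_\Phi,\qquad \kappa=\frac{\|\Sigma_y\|}{\ell},\qquad \chi=\frac{\|\Sigma_\epsilon\|}{\ell}.$$
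Both $\Sigma_x$ and $\Sigma_\epsilon$ are dominated by $\Sigma_y$, and $\Sigma_\epsilon$ agrees with $\Sigma_y$ on $\mathcal C$. Hence
$$1\le\chi\le\kappa,\qquad \gamma\le\|\Sigma_x\|\le\kappa\ell. \tag{1}$$
Each parameter fills at most two matrix entries, so every $Z=\operatorname{mat}(\theta)$ satisfies
$$\|Z\|_F\le\sqrt2\,\|\theta\|\le\sqrt2\,\kappa_\Phi\|AZA^\top\|_F=\sqrt2\,\kappa_\Phi\|PZP\|_F. \tag{2}$$
Taking $Z=\Sigma_\epsilon\ne0$ shows that $\alpha\ge\kappa_\Phi\ge1/\sqrt2$.

## 3 RECOVERY THROUGH THE RESIDUAL

Let $\mathcal K$ be the set of positive semidefinite matrices supported on $\mathcal S$, and let $\Pi_{\mathcal K}$ be the Frobenius projection onto it.

> **Algorithm 1 (GenEVD; Anonymous, 2026).** Start from $M_1\in\mathcal K$. For $k=1,\dots,T$, perform two steps.
>
> 1. *Spectral step.* Take $m$ independent eigenvectors of $Sv=\lambda M_kv$ whose finite eigenvalues are nearest to one, breaking ties arbitrarily. Let $B_k$ have orthonormal rows with the same span.
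> 2. *Moment step.* Set $M_{k+1}=\Pi_{\mathcal K}\big(\operatorname{mat}(\Phi_{B_k}^+(B_kSB_k^\top))\big)$.
>
> Return $B_T$ and $M_{T+1}$.

Write $Q_k=B_k^\top B_k$ and $b_k=\|M_k-\Sigma_\epsilon\|$.

### 3.1 Two Estimates Give End-to-End Recovery

**Theorem 1 (Informal: end-to-end recovery).** *Treat the scale and conditioning of the model as fixed. There is a radius $\rho\asymp m^{-1/2}$ such that, if $b_1\le\rho$ and $n\gtrsim m^2(d+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$\max\{b_{T+1},\|Q_T-P\|\}\lesssim2^{-T}\rho+\sqrt{m(d+\log(1/\delta))/n}.$$

Inside the basin, the spectral step gives $R\le4\chi(\Delta+b_k)$, and the moment step gives $b_{k+1}\le3\alpha(\Delta+R^2/\gamma)$. Substituting the first bound into the second yields the contraction. Appendix B contains the formal statement and proof.

### 3.2 The Same Estimates Recover the Number of Relations

Suppose a bound $\Sigma_\epsilon\preceq\bar\sigma^2I$ is known, with $\bar\sigma^2<\gamma$. The source's sweep replaces $\mathcal K$ by
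$$\mathcal K_{\rm cap}=\{M\in\mathcal K:M\preceq\bar\sigma^2I\}.$$
It runs Algorithm 1 with orders $j=d-1,d-2,\dots$, subject to $q\le j(j+1)/2$. Let $c_j$ count the eigenvalues of the final pencil $(S,M_{T+1})$ within $\tau$ of one. The sweep returns the first $j$ with $c_j\ge j$. A run that cannot be completed is rejected.

**Theorem 2 (Informal: order recovery).** *If the run of order $m$ starts in the basin, $\tau$ is small enough, and $n$ and $T$ are large enough, then the sweep returns $m$ with probability at least $1-\delta$.*

Theorem 1 makes the true order pass, and a dimension count excludes larger orders. Appendix C gives the thresholds and proof.

## 4 CONCLUSION

The spectral step of GenEVD produces a small residual, and a small residual is all that its moment step requires. Passing this quantity between the steps removes the eigenspace perturbation theory from the analysis and enlarges the certified basin.

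## REFERENCES

Anonymous. Provably identifying linear constraints under unknown and singular measurement noise. Submission to ICLR 2027, 2026.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

S. Friedland, J. Nocedal, and M. L. Overton. The formulation and analysis of numerical methods for inverse eigenvalue problems. *SIAM Journal on Numerical Analysis*, 24(3):634–667, 1987.

M. S. K. Gupta, D. Das, A. K. Tangirala, and S. Narasimhan. Multivariate linear regression without prior assumptions. arXiv:2609.10477, 2026.

S. Narasimhan and S. L. Shah. Model identification and error covariance matrix estimation from noisy data using PCA. *Control Engineering Practice*, 16:146–155, 2008.

É. Schost and P.-J. Spaenlehauer. A quadratically convergent algorithm for structured low-rank approximation. *Foundations of Computational Mathematics*, 16, 2016. arXiv:1312.7279.

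S. Shklyar. Consistency of the total least squares estimator in the linear errors-in-variables regression. *Modern Stochastics: Theory and Applications*, 5, 2018. arXiv:1810.09667.

G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

## A STANDARD TOOLS

The source also uses everything in this appendix, so we count none of it as a saving.

**Linear algebra.** We use three textbook facts. For the first two, see Stewart & Sun (1990).

- Adding a symmetric $H$ to a symmetric matrix moves each ordered eigenvalue by at most $\|H\|$ (Weyl's inequality).
- Orthogonal projectors of equal rank satisfy $\|Q-P\|=\|(I-P)Q\|$.
- Euclidean projection onto a closed convex set is 1-Lipschitz.

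**Pencils.** Let $S\succ0$ and $M\succeq0$. The eigenvalues $\lambda_j\in(0,\infty]$ of $Sv=\lambda Mv$ are the reciprocals of those of $S^{-1/2}MS^{-1/2}$. For finite $\lambda_j$, orthonormal eigenvectors $w_j$ of that matrix give pencil eigenvectors $\sqrt{\lambda_j}\,S^{-1/2}w_j$. Thus any span of eigenvectors with finite eigenvalues has a basis matrix $V$ satisfying
$$SV=MV\Lambda,\qquad V^\top MV=I, \tag{3}$$
where $\Lambda$ is the diagonal matrix of those eigenvalues.

**Concentration.** Suppose an $n\times d$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $K$. For $t\ge0$, with probability at least $1-2e^{-t^2}$, its $d$ singular values lie within $C_0K^2(\sqrt d+t)$ of $\sqrt n$. Here $C_0$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1).

For $\delta\in(0,1)$, put
$$L=d+\log(1/\delta),\qquad U_n=K^2\|\Sigma_y\|\sqrt{L/n},\qquad C=6C_0.$$
Apply the cited theorem to the rows $\Sigma_y^{-1/2}y^{(i)}$ with $t^2=\log(2/\delta)\le L$. If $\xi:=2C_0K^2\sqrt{L/n}\le1$, it gives $\|\Sigma_y^{-1/2}S\Sigma_y^{-1/2}-I\|\le3\xi$. Therefore
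$$\mathbb P(\Delta\le CU_n)\ge1-\delta\qquad\text{whenever } n\ge C^2K^4L. \tag{4}$$
The remaining arguments are deterministic on the event $\Delta\le CU_n$. They apply to any value of $C$, including the source's.

## B PROOF OF THEOREM 1

### B.1 The Spectral Step

**Lemma 3 (The selected subspace has a small residual).** *Let $M\succeq0$, and suppose $h:=\Delta+\|M-\Sigma_\epsilon\|\le\ell/4$. Then the pencil $(S,M)$ has at least $m$ eigenvalues within $2h/\ell$ of one. The projector $Q$ chosen by the spectral step satisfies*
$$\|\Sigma_xQ\|\le4\chi h.$$

*Proof.* We have $S\succeq\frac34\ell I$ and $S-M=\Sigma_x+H$ with $\|H\|\le h$. The numbers $1-1/\lambda_j$ are the eigenvalues of
$$I-S^{-1/2}MS^{-1/2}=S^{-1/2}\Sigma_xS^{-1/2}+S^{-1/2}HS^{-1/2}.$$
The first term on the right has an $m$-dimensional kernel. By Weyl's inequality, at least $m$ indices satisfy $|1-1/\lambda_j|\le4h/(3\ell)\le1/3$. For these indices $\lambda_j\le3/2$, and so $|\lambda_j-1|\le2h/\ell$.

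The selected eigenvalues are the $m$ nearest to one. Their basis $V$ in (3) therefore has $\|\Lambda-I\|\le2h/\ell$. Let $u=Vc$ be a unit vector. Since $V^\top MV=I$, we have $\|c\|^2=u^\top Mu\le\|M\|$ and $\|MV\|\le\|M\|^{1/2}$. Hence
$$\|\Sigma_xu\|=\|MV(\Lambda-I)c-Hu\|\le\frac{2h}{\ell}\|M\|+h\le\Big(2\chi+\frac32\Big)h\le4\chi h,$$
using $\|M\|\le\chi\ell+\ell/4$ and $\chi\ge1$. ∎

### B.2 The Moment Step

**Lemma 4 (A small residual gives an accurate update).** *Let $B\in\mathbb R^{m\times d}$ have orthonormal rows. Put $Q=B^\top B$ and $R=\|\Sigma_xQ\|$. Then $\|Q-P\|\le R/\gamma$. If $R\le\gamma/(6\alpha)$, the output $M'$ of the moment step satisfies*
$$\|M'-\Sigma_\epsilon\|_F\le3\alpha(\Delta+R^2/\gamma).$$

*Proof.* Every eigenvalue of $\Sigma_x$ is zero or at least $\gamma$, so $\gamma^2(I-P)\preceq\gamma\Sigma_x\preceq\Sigma_x^2$. Multiplying on both sides by $Q$ and taking norms gives
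$$\|Q-P\|=\|(I-P)Q\|\le R/\gamma,\qquad \|Q\Sigma_xQ\|\le R^2/\gamma.$$

Let $Z=\operatorname{mat}(\Phi_B^+(BSB^\top))-\Sigma_\epsilon$. The map $\Phi_B\Phi_B^+$ is the orthogonal projection onto the range of $\Phi_B$, and that range contains $B\Sigma_\epsilon B^\top$. Thus $BZB^\top$ is an orthogonal projection of the $m\times m$ matrix $B(S-\Sigma_\epsilon)B^\top$. Since $S-\Sigma_\epsilon=(S-\Sigma_y)+\Sigma_x$,
$$\|QZQ\|_F=\|BZB^\top\|_F\le\sqrt m\,(\Delta+R^2/\gamma).$$
Substitute $PZP=QZQ+(P-Q)ZP+QZ(P-Q)$ into (2) to obtain
$$\|Z\|_F\le\sqrt2\,\alpha(\Delta+R^2/\gamma)+\frac{2\sqrt2\,\kappa_\Phi R}{\gamma}\|Z\|_F.$$
The last coefficient is at most $\sqrt2/3<1/2$, so $\|Z\|_F\le3\alpha(\Delta+R^2/\gamma)$. Finally, $\Pi_{\mathcal K}$ is 1-Lipschitz and fixes $\Sigma_\epsilon$, so $\|M'-\Sigma_\epsilon\|_F\le\|Z\|_F$. ∎

### B.3 The Iteration

**Theorem 1 (End-to-end guarantee).** *Let Assumptions 1–3 hold. Fix $\delta\in(0,1)$ and any radius*
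$$0<\rho\le\rho_0:=\min\Big\{\frac\ell8,\ \frac{\gamma}{192\,\alpha\chi^2}\Big\}.$$
*Suppose that $b_1\le\rho$ and*
$$n\ge\frac{64\,C^2K^4\|\Sigma_y\|^2(1+\alpha)^2L}{\rho^2}. \tag{5}$$
*The event $\Delta\le CU_n$ has probability at least $1-\delta$. On it, every iterate of Algorithm 1 is defined and satisfies*
$$b_{k+1}\le\tfrac12b_k+4\alpha\Delta, \tag{6}$$
$$b_k\le2^{1-k}\rho+8\alpha\Delta,\qquad \|Q_k-P\|\le\frac{4\chi}{\gamma}(\Delta+b_k). \tag{7}$$
*In particular, with $c_\dagger=2\sqrt2+8C$, every iterate with $k\ge T_\star:=\log_2(\rho/U_n)$ satisfies*
$$b_k\le c_\dagger\alpha U_n,\qquad \|Q_k-P\|\le5c_\dagger\frac{\alpha\chi}{\gamma}U_n. \tag{8}$$
*These bounds cover the returned pair whenever $T\ge T_\star$.*

*Proof.* Since $\rho\le\|\Sigma_y\|$, condition (5) allows us to apply (4). On that event, (5) also gives $\Delta\le\rho/(8(1+\alpha))$.

Suppose $b_k\le\rho$. Then
$$h:=\Delta+b_k\le2\rho\le\min\Big\{\frac\ell4,\ \frac{\gamma}{96\,\alpha\chi^2}\Big\}.$$
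By Lemma 3, the spectral step is defined and $R\le4\chi h\le\gamma/(24\alpha)$. Lemma 4 now gives the subspace bound in (7). Using $\alpha\ge1/2$, it also gives
$$b_{k+1}\le3\alpha\Delta+\frac{48\alpha\chi^2h^2}{\gamma}\le3\alpha\Delta+\frac h2\le\frac{b_k}2+4\alpha\Delta\le\rho.$$
Induction proves (6) for every $k$, and summing the geometric series completes (7).

For $k\ge T_\star$ we have $2^{1-k}\rho\le2U_n$. Inserting this, $\Delta\le CU_n$ and $1\le\sqrt2\,\alpha$ into (7) gives (8). ∎

**Remark 1 (The source's theorem is a special case).** The radius in the source's Eq. (94) is
$$\rho_{\rm src}=\frac{\gamma^2}{5184\,\alpha\|\Sigma_x\|\kappa^3}.$$
By (1) and $\alpha\ge1/2$,
$$27\kappa\rho_{\rm src}\le\frac{\gamma}{192\,\alpha\kappa^2}\le\rho_0.$$
We may therefore take $\rho=\rho_{\rm src}$. Condition (5) is then the second term of the maximum in the source's Eq. (95), and $T_\star$ is its iteration budget. Inequality (6) is its Eq. (96), with the same constant $4$. Since $\chi\le\kappa^{3/2}$, (8) implies its Eq. (98).

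**Remark 2 (Strong signals).** Replace $\Sigma_x$ by $t\Sigma_x$ and let $t\to\infty$ with the noise fixed. Then $\ell$ is nondecreasing and at most $\|\Sigma_\epsilon\|$. Hence $\rho_0$ stays bounded away from zero, whereas $\rho_{\rm src}$ has order $t^{-2}$.

## C PROOF OF THEOREM 2

**Theorem 2 (Order recovery).** *Let $\Sigma_\epsilon\preceq\bar\sigma^2I$ with $\bar\sigma^2<\gamma$. Suppose the run of order $m$ satisfies the hypotheses of Theorem 1 with $T\ge T_\star$. Suppose also that*
$$0<\tau\le\frac{\gamma-\bar\sigma^2}{3\|\Sigma_y\|},\qquad n\ge\frac{16(C+c_\dagger\alpha)^2K^4\kappa^2L}{\tau^2}.$$
*Then, with probability at least $1-\delta$, every completed run has $c_j\le m$, and $c_m=m$. The sweep returns $m$ after exactly $d-m$ runs.*

*Proof.* Work on the event $\Delta\le CU_n$. The hypotheses give $\tau\le1/3$ and $(C+c_\dagger\alpha)U_n\le\tau\ell/4$. In particular, $\Delta\le\tau\ell/4$ and $S\succ0$.

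*The true order passes.* Appendix B used only that $\mathcal K$ is a closed convex set of positive semidefinite matrices containing $\Sigma_\epsilon$. It therefore applies to $\mathcal K_{\rm cap}$. By (8), $\Delta+b_{T+1}\le\tau\ell/4$, so Lemma 3 gives $c_m\ge m$.

*Larger orders fail.* Let $M\in\mathcal K_{\rm cap}$, and suppose $(S,M)$ has $m+1$ eigenvalues at most $1+\tau$. Since $\dim\mathcal C^\perp=d-m$, the span of their eigenvectors contains a unit vector $u\in\mathcal C^\perp$. By (3),
$$\gamma-\Delta\le u^\top Su\le(1+\tau)\,u^\top Mu\le(1+\tau)\bar\sigma^2.$$
Thus $\gamma-\bar\sigma^2\le\tau(\bar\sigma^2+\ell/4)\le2\tau\|\Sigma_y\|$, contradicting the choice of $\tau$. Hence $c_j\le m$ for every completed run.

Every order $j\ge m$ satisfies $q\le j(j+1)/2$. The sweep therefore rejects $d-1,\dots,m+1$ and accepts $m$. ∎
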